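# Nondeterministic Automata for Probabilistic Objectives with Parity Guarantees in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthon, Randour and Raskin showed how to control a finite Markov decision process (MDP) so that one parity objective holds on every play and a second one holds with a prescribed probability. In ordinary MDPs, a probabilistic objective need not be determinized: a *good-for-MDPs* (GFM) Büchi automaton will do. We ask which nondeterministic parity automata can represent the probabilistic objective when a sure parity guarantee is present.

For strict thresholds, they are exactly the GFM automata. For almost-sure satisfaction, they form a new class, strictly between history-deterministic and GFM automata, and this class handles all other thresholds too. A Büchi automaton belongs to it if and only if it is GFM and its language has a deterministic Büchi automaton. Nevertheless, every $m$-state Büchi automaton has an equivalent automaton in the class with priorities $1,2,3$ and at most $4^m$ states. Every $n$-state GFM automaton can be repaired with one extra priority and at most $n^2$ states, and quadratic growth is unavoidable in the worst case. Deciding membership in the class is EXPTIME-complete, even for automata known to be GFM.

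## 1 Introduction

**Guarantees in stochastic environments.** Beyond worst-case synthesis [BFRR14] looks for a controller that does well against a stochastic model of its environment and remains acceptable when that model is wrong. Berthon, Randour and Raskin [BRR17] solved the $\omega$-regular case for finite MDPs. One parity objective, the *guarantee*, must hold on all plays. A second one must hold almost surely, or with a given probability. Specifications given as formulas or nondeterministic automata are brought into this form by determinization.

**Nondeterministic automata.** Without a guarantee, determinization can be avoided [Var85, CY95]. One takes the product of the MDP with a suitable nondeterministic automaton and lets the controller choose the transitions. The automata for which this preserves optimal probabilities are called *good for MDPs* (GFM) [HPS+20]. Every $m$-state Büchi automaton has an equivalent GFM Büchi automaton with at most $3^m$ states [HPS+20]. Deterministic parity automata may need $2^{\Omega(m\log m)}$ states [Löd99].

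One might expect GFM automata to remain adequate for the second objective of [BRR17], since that objective is only ever evaluated in probability. The opening example of [BRR17] shows that they do not.

**Example 1.** In state $a$, the controller moves to $b$ or to $d$. From $b$, a fair coin leads to $a$ or to $c$. Both $c$ and $d$ return to $a$. The guarantee is to visit $\{c,d\}$ infinitely often. The second objective is to visit $d$ finitely often, almost surely. Both can be met: in round $i$, try $b$ for $i$ times, and visit $d$ if $c$ did not appear.

The usual GFM automaton for the second objective waits in a state $q$ and at some point jumps to an accepting state $q'$ that cannot read $d$. Whenever the controller makes this jump, the coin may then avoid $c$ until the guarantee forces a visit to $d$. This has positive probability, and it kills the run. Hence the product has no solution.

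The last visit to $d$ exists almost surely, but the controller can never know that it has occurred. This suggests letting the automaton withdraw a guess finitely often. Here it suffices to add a transition from $q'$ back to $q$ on $d$, with a dominating odd priority.

**Outline and contributions.** We call an automaton *good for beyond worst-case synthesis* (GFB) if the product gives the right answer to the almost-sure problem for every finite MDP and every parity guarantee. Section 2 contains the definitions.

- In Section 3, we show that GFM automata are exactly those that are correct for strict thresholds. GFB automata are exactly those that are correct for all thresholds.
- In Section 4, we show that the product with a GFM Büchi automaton solves precisely the *finite-memory* version of the almost-sure problem. We characterize the GFB Büchi automata. We also prove that GFB automata with priorities in $\{0,1,2\}$ are no more expressive than deterministic ones with these priorities.
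- In Section 5, we repair GFM automata by adding restarts. As a result, priorities $\{1,2,3\}$ suffice for all $\omega$-regular languages, with $2^{O(m)}$ states in place of $2^{\Theta(m\log m)}$. The repair has quadratic cost, which is optimal up to a constant factor.
- In Section 6, we prove that deciding the GFB property is EXPTIME-complete, and remains so for GFM inputs.

**Additional related work.** The results of [BRR17] have been extended to finite memory and stochastic games [CP19, DG26, YT26], and to further combinations of objectives [BGR20, BKW24]. As far as we know, none of this work uses nondeterministic automata in the product. Doyen and Guha [DG26] show that finite memory suffices when the almost-sure objective is a Büchi condition. Corollary 14 gives a converse for MDPs at the level of languages.

For games, the suitable automata are the history-deterministic ones [HP06]. Other restricted forms of nondeterminism are studied in [AKL21, HPT25]. For interval MDPs, the analogue of our question leads back to GFM or history-deterministic automata, depending on the intervals [BPS+26]. Schewe, Tang and Zhanabekova [STZ22] prove that the GFM property is PSPACE-hard and in EXPTIME, and that its qualitative and quantitative versions coincide. Theorem 9 is the counterpart of the last result, and our algorithm follows their idea of searching for a counterexample with tree automata.

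Restart transitions have appeared for other purposes. Kazemi et al. [KPS+22] add resets to GFM automata for absolute liveness properties, in order to learn with average rewards. Rejecting jumps between equivalent states occur in minimal history-deterministic co-Büchi automata [AK19].

## 2 Preliminaries

### 2.1 Core concepts

**Markov decision processes.** An MDP is a finite directed graph without dead ends whose states are split into *controller* states and *stochastic* states. Each stochastic state has a rational distribution whose support is its set of successors. A *Markov chain* is an MDP with stochastic states only.

A strategy maps each history ending in a controller state to a distribution over successors. A play is *consistent* with the strategy if all its prefixes have positive probability. Finite-memory strategies update their memory deterministically.

We sometimes describe a strategy using private data that is updated at random, with finitely many options per step. Conditioning on the history turns it into an ordinary strategy with the same probability measure. By König's lemma, this creates no new consistent play.

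**Objectives.** A priority function $p$ maps states to natural numbers. We also write $p$ for the set of plays whose largest recurring priority is even. A set of states is *even for $p$* if its largest priority is even. The plays that visit a set $T$ form the objective $\Diamond T$.

A strategy *witnesses* $\mathsf S(O)$ if all its consistent plays lie in $O$. It witnesses $\mathsf P_{\sim c}(O)$, where ${\sim}\in\{>,\ge\}$ and $c\in[0,1]$ is rational, if the probability of $O$ is $\sim c$. We write $\mathsf{AS}$ for $\mathsf P_{\ge1}$. A conjunction must be witnessed by a single strategy. We write $\mathcal M\models\varphi$ if $\varphi$ has a witness from the initial state of $\mathcal M$.

**Instances.** An *instance* $\mathcal M$ is an MDP with an initial state, a priority function $p$ (the guarantee), and a labeling $\ell$ of the states by $\Sigma\cup\{\varepsilon\}$. All states are reachable. States labeled $\varepsilon$ are *silent*, and no cycle is entirely silent. Silent states let us represent the usual MDPs with actions, in which a choice and a random move occur within one step. The *trace* of a play is its sequence of labels. We identify a language with the set of plays whose trace belongs to it.

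**Automata.** An automaton $\mathcal A$ has a finite set of states $Q$, an initial state $q_0$, and finitely many transitions $(q,a,k,q')$ with letter $a\in\Sigma$ and priority $k\in\mathbb N$. A run is accepting if its largest recurring priority is even. An *$I$-automaton* has all its priorities in $I$, and a Büchi automaton is a $\{1,2\}$-automaton.

We write $L(q)$ for the language accepted from $q$. Throughout, $L=L(q_0)$, and we assume $L\neq\emptyset$. The *residuals* of $L$ are the languages $u^{-1}L=\{w\mid uw\in L\}$.

### 2.2 Technical tools

A *trap* is a set of states that contains all successors of its stochastic states and at least one successor of each of its controller states. An *end-component* (EC) is a nonempty strongly connected trap. Its *uniform strategy* chooses uniformly among the successors inside it.

**Lemma 2** ([BK08]). *Under any strategy, the states visited infinitely often almost surely form an EC. The uniform strategy of an EC almost surely traverses each finite path of that EC infinitely often. Every finite intersection of parity objectives has a finite-memory strategy that maximizes its probability.*

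**Definition 3** ([BRR17, Section 4]). Let $p,p'$ be priority functions. For an EC $C$, let $C^{\max}$ consist of the states of $C$ whose $p$-priority is even and exceeds all odd $p$-priorities in $C$. The EC $C$ is *ultra-good* (a UGEC) if:

1. from each state of $C$, some strategy stays in $C$ and witnesses $\mathsf S(p)\wedge\mathsf{AS}(\Diamond C^{\max})$;
2. $C$ contains an EC $D$ that is even for both $p$ and $p'$.

We call such a $D$ a *kernel* of $C$, and we write $\mathcal U$ for the union of all UGECs. Condition 2 is stated in an equivalent form established in [BRR17, Section 4.1].

**Theorem 4** ([BRR17, Sections 3–5]). *The following hold in every MDP $\mathcal M$.*

- **(a)** *$\mathcal M\models\mathsf S(p)\wedge\mathsf{AS}(p')$ if and only if $\mathcal M\models\mathsf S(p)\wedge\mathsf{AS}(\Diamond\mathcal U)$.*
- **(b)** *If $\mathsf S(p)\wedge\mathsf P_{\ge c}(\Diamond T)$ has a witness, then it has a finite-memory witness.*
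- **(c)** *Every UGEC $C$ has a kernel $D$ with the following property. From each state of $C$, some strategy stays in $C$, witnesses $\mathsf S(p)$, and almost surely has $D$ as its set of recurring states.*
- **(d)** *Let $W$ be the set of states from which $\mathsf S(p)$ has a witness. Then $\mathcal M\models\mathsf S(p)\wedge\mathsf P_{>c}(p')$ if and only if the initial state is in $W$ and some strategy that stays in $W$ witnesses $\mathsf P_{>c}(p\cap p')$.*
- **(e)** *If $\mathcal M$ satisfies $\mathsf S(p)\wedge\mathsf P_{\ge c}(p')$ but not $\mathsf S(p)\wedge\mathsf P_{>c}(p')$, then it satisfies $\mathsf S(p)\wedge\mathsf P_{\ge c}(\Diamond\mathcal U)$.*

Item (d) combines the strict-threshold results of Sections 3.2 and 5 of that paper.

### 2.3 The product framework

**Products.** Extend $\mathcal A$ with a rejecting sink $\bot$ and with transitions $(q,a,1,\bot)$ and $(q,\varepsilon,0,q)$, for all $q\in Q\cup\{\bot\}$ and $a\in\Sigma$. The MDP $\mathcal M\otimes\mathcal A$ starts in $(s_0,q_0)$, where $s_0$ is the initial state of $\mathcal M$. It has two kinds of states.

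- In $(s,q)$, the controller picks a transition $t=(q,\ell(s),k,q')$ and moves to $(s,t)$.
- The state $(s,t)$ has the same owner as $s$. It leads to the states $(s',q')$, where $s'$ is a successor of $s$, with the original probabilities if $s$ is stochastic.

Both states lie *above* $s$ and inherit $p(s)$. A second priority function is given by $\kappa(s,q)=0$ and $\kappa(s,t)=k$. A play satisfies $\kappa$ exactly when the run it builds is accepting.

If $\mathcal M\otimes\mathcal A\models\mathsf S(p)\wedge\mathsf P_{\sim c}(\kappa)$, then $\mathcal M\models\mathsf S(p)\wedge\mathsf P_{\sim c}(L)$, because the controller can keep the run as private data. We say that $\mathcal A$ is *correct* for this formula on $\mathcal M$ if the converse implication holds.

**Definition 5.** The automaton $\mathcal A$ is *GFM* if, for every labeled Markov chain $\mathcal N$, some strategy in $\mathcal N\otimes\mathcal A$ gives $\kappa$ the probability that $L$ has in $\mathcal N$. It is *GFB* if it is correct for $\mathsf S(p)\wedge\mathsf{AS}(L)$ on every instance.

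The first notion is that of [HPS+20]. Indeed, Markov chains suffice to test it [STZ22, Theorem 3.1], and the silent states of a chain can be contracted.

An automaton is *history-deterministic* if its transitions can be chosen from the prefix read so far in a way that accepts every word of $L$. Such automata are clearly GFB.

## 3 Threshold probabilities under parity constraints

Fix a complete deterministic parity automaton $\mathcal D$ for $L$. We may annotate each state of an instance with the state that $\mathcal D$ has reached before reading its label. Histories before and after annotation are in bijection, so the existence of witnesses, with or without finite memory, is unaffected.

In an annotated instance, $L$ is a parity objective $p_L$. The value $p_L(s)$ is the priority of the transition that $\mathcal D$ takes at $s$, or $0$ if $s$ is silent. Whenever we use $p_L$, or the UGECs of an instance for $(p,p_L)$, we assume that the instance is annotated.

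### 3.1 Strict thresholds

**Lemma 6.** *Let $\mathcal A$ be GFM and let $\lambda$ be a finite-memory strategy in $\mathcal M$. Some strategy in $\mathcal M\otimes\mathcal A$ follows $\lambda$ in $\mathcal M$ and makes the events $\kappa$ and $L$ coincide almost surely.*

*Proof.* Apply Definition 5 to the finite Markov chain induced by $\lambda$. The event $\kappa$ is contained in $L$ and has the same probability. ∎

**Theorem 7.** *An automaton is GFM if and only if it is correct for all formulas $\mathsf S(p)\wedge\mathsf P_{>c}(L)$ on all instances.*

*Proof.* Let $\mathcal A$ be GFM and $\mathcal M\models\mathsf S(p)\wedge\mathsf P_{>c}(L)$. By Theorem 4(d) and Lemma 2, some finite-memory strategy stays in $W$ and gives $p\cap p_L$ probability greater than $c$. Lemma 6 yields a strategy in the product that stays above $W$ and gives $p\cap\kappa$ the same probability. Every state above $W$ has a witness for $\mathsf S(p)$, so Theorem 4(d) applies in the product.

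Conversely, take a Markov chain with the guarantee $p=0$. Correctness for all $c$ means that the supremum of the probabilities of $\kappa$ in the product is the probability of $L$. The supremum is attained by Lemma 2. ∎

### 3.2 Non-strict thresholds

GFM automata thus give the right value. They can only be wrong about whether the value is attained. The next lemma reduces attainment to the almost-sure case, using the deletion of states from [BRR17, Section 3.2].

**Lemma 8.** *Let $\mathcal A$ be GFB, and let $T$ be the set of states of $\mathcal M$ from which $\mathsf S(p)\wedge\mathsf{AS}(p_L)$ has a witness. If $\mathcal M\models\mathsf S(p)\wedge\mathsf P_{\ge c}(\Diamond T)$, then $\mathcal M\otimes\mathcal A\models\mathsf S(p)\wedge\mathsf P_{\ge c}(\kappa)$.*

*Proof.* The case $c=0$ is immediate, so let $c>0$. Take a finite-memory witness $\lambda$, by Theorem 4(b). Build an instance $\mathcal M'$ from the Markov chain induced by $\lambda$ as follows:

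- on the first visit to $T$, continue in a copy of $\mathcal M$;
- before that visit, delete the states of the chain that cannot reach $T$, and normalize the remaining probabilities.

In $\mathcal M'$, the set $T$ is reached almost surely. The plays that avoid it are consistent with $\lambda$, so they satisfy $p$. Hence $\mathcal M'\models\mathsf S(p)\wedge\mathsf{AS}(L)$, and there is a witness $\lambda'$ for $\mathsf S(p)\wedge\mathsf{AS}(\kappa)$ in $\mathcal M'\otimes\mathcal A$.

In $\mathcal M\otimes\mathcal A$, move according to $\lambda$ and choose transitions according to $\lambda'$. Once $T$ is reached, follow $\lambda'$ entirely. If a deleted state is reached first, follow $\lambda$ forever with arbitrary transitions.

Every consistent play follows $\lambda$ or $\lambda'$, so it satisfies $p$. The set $T$ is reached with probability at least $c$. A history that ends with its first visit to $T$ contains no deleted state, so it has positive probability under $\lambda'$. Its continuation therefore satisfies $\kappa$ almost surely. ∎

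**Theorem 9.** *An automaton is GFB if and only if it is correct for all formulas $\mathsf S(p)\wedge\mathsf P_{\sim c}(L)$ on all instances. Every GFB automaton is GFM.*

*Proof.* Correctness for all thresholds includes correctness for $\mathsf P_{\ge1}$. Conversely, let $\mathcal A$ be GFB. In a Markov chain with $p=0$, the events $p_L$ and $\Diamond T$ have the same probability. So $\mathcal A$ is GFM by Lemma 8, and it is correct for strict thresholds by Theorem 7.

Now let $\mathcal M\models\mathsf S(p)\wedge\mathsf P_{\ge c}(L)$. If the strict formula also holds, we are done. Otherwise, apply Theorem 4(e) and then Lemma 8, noting that $\mathcal U\subseteq T$. ∎

## 4 Automata with few priorities

### 4.1 Büchi automata and finite memory

We first identify what the product with a GFM Büchi automaton computes.

**Theorem 10.** *Let $\mathcal A$ be a GFM Büchi automaton. Then $\mathcal M\otimes\mathcal A\models\mathsf S(p)\wedge\mathsf{AS}(\kappa)$ if and only if $\mathsf S(p)\wedge\mathsf{AS}(L)$ has a finite-memory witness in $\mathcal M$.*

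*Proof.* The right-to-left implication follows from Lemma 6. For the converse, we need a pure finite-memory witness in the product. Its existence is known [DG26], and we include the short argument for MDPs.

By Theorem 4(a,b), a finite-memory strategy almost surely reaches a UGEC $C$ of the product while ensuring $p$. Inside $C$, repeat the following round: play uniformly for $|C|$ steps, then follow a finite-memory witness for condition 1 of Definition 3 until $C^{\max}$ is reached.

A play in $C$ either completes infinitely many rounds or eventually follows one such witness forever. In both cases it satisfies $p$. Almost surely, infinitely many rounds are completed. The kernel of $C$ contains a state with $\kappa=2$, and each round visits this state with probability bounded away from zero. So $\kappa$ holds almost surely.

In the finite Markov chain induced by this strategy, every reachable state has a nonempty path to a state with $\kappa=2$. At each controller state, keep only the first edge of a shortest such path. Priority $2$ remains reachable from everywhere, and no consistent play is added. We obtain a pure finite-memory witness. Storing the state of $\mathcal A$ in the memory turns it into a witness in $\mathcal M$. ∎

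### 4.2 Tests (necessary condition)

All our lower bounds use one family of instances, which generalizes Example 1.

**Definition 11.** A *test* for $L$ consists of a finite word $u$ and two finite nonempty sets $X,Y$ of nonempty words, such that every word $uw_1w_2\cdots$ with all $w_i\in X\cup Y$ has the following properties.

- **(T1)** It is in $L$ if almost all $w_i$ are in $X$ and each word of $X$ occurs infinitely often among them.
- **(T2)** It is not in $L$ if infinitely many $w_i$ are in $Y$.

The instance $\mathcal M_{u,X,Y}$ spells $u$ and arrives at a silent state $h$, its only controller state. There the controller chooses to *work* or to *escape*. These moves lead to the roots of the prefix trees of $X$ and $Y$, respectively.

In each tree the root is silent, every other node is labeled by its last letter, and edges lead to one-letter extensions. There is one more silent state $g$, whose only successor is $h$. In the tree of $Y$, each word of $Y$ has an additional edge to $g$. In the tree of $X$, each word of $X$ has additional edges to both $g$ and $h$. All distributions are uniform. The guarantee is to visit $g$ infinitely often.

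**Lemma 12.** *Let $\mathcal A$ be GFB and let $(u,X,Y)$ be a test for $L$. Then $\mathcal M_{u,X,Y}\otimes\mathcal A$ has reachable ECs $D\subseteq C$ such that:*

- *$D$ is even for $\kappa$ and contains no escape move;*
- *$C$ contains an escape move and does not use $\bot$.*

*Proof.* In round $i$, let the controller work $i$ times and then escape once if $g$ was not visited. Every round visits $g$, and round $i$ contains an escape with probability $2^{-i}$. By the Borel–Cantelli lemma, there are almost surely finitely many escapes. Almost surely, each word of $X$ is produced infinitely often. By (T1), this strategy witnesses $\mathsf S(p)\wedge\mathsf{AS}(L)$.

By Theorem 4(a), the product therefore has a reachable UGEC $C$ with a kernel $D$. If $C$ contained no escape move, the stochastic states could avoid $g$ forever against any strategy that stays in $C$. This contradicts condition 1 of Definition 3.

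If $D$ contained an escape move, we could reach $D$ and repeat a closed walk through all its states and edges. This would give an accepting run on a word excluded by (T2). Finally, an EC that uses $\bot$ uses no other state of the automaton, so it has no kernel. ∎

### 4.3 Expressiveness

We use the following consequence of the flower lemma [NW98]. Call the largest priority on a loop of $\mathcal D$ the priority of that loop.

- If $L$ has no deterministic $\{1,2\}$-automaton, then some reachable state of $\mathcal D$ has loops $x,y$ with increasing priorities, respectively even and odd.
- If $L$ has no deterministic $\{0,1,2\}$-automaton, then some reachable state has loops $z,x,y$ with increasing priorities, respectively odd, even and odd.

**Theorem 13.** *Let $I=\{1,2\}$ or $I=\{0,1,2\}$. A language has a GFB $I$-automaton if and only if it has a deterministic $I$-automaton.*

*Proof.* Deterministic automata are GFB. Conversely, suppose that $\mathcal A$ is a GFB $I$-automaton and that $L$ has no deterministic $I$-automaton. Take loops as above, and let $u$ lead to their common state. Put $Y=\{y\}$. Put $X=\{x\}$ in the first case and $X=\{z,x\}$ in the second. This is a test, so Lemma 12 gives ECs $D\subseteq C$.

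Let $k$ be the largest value of $\kappa$ on $D$. It is an even priority of $\mathcal A$. By (T2), repeating a closed walk through all of $C$ gives a rejecting run. So $\mathcal A$ has an odd priority greater than $k$, which is impossible if $I=\{1,2\}$.

In the second case, $D$ is a trap in which the controller always works. It thus contains an infinite path from a state above $h$ that reads $z^\omega$. No word of $u(X\cup Y)^*z^\omega$ is in $L$, so this path gives a rejecting run. Hence $\mathcal A$ also has an odd priority smaller than $k$, which is impossible if $I=\{0,1,2\}$. ∎

**Corollary 14.** *For an $\omega$-regular language $L$, the following are equivalent.*

1. *$L$ has a deterministic Büchi automaton.*
2. *Every instance that satisfies $\mathsf S(p)\wedge\mathsf{AS}(L)$ has a finite-memory witness.*
3. *Every GFM automaton for $L$ is GFB.*
4. *Some Büchi automaton for $L$ is GFB.*

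*In particular, a Büchi automaton is GFB if and only if it is GFM and its language has a deterministic Büchi automaton.*

*Proof.* For $1\Rightarrow2$, apply Theorem 10 to the deterministic automaton. Lemma 6 gives $2\Rightarrow3$. Every $\omega$-regular language has a GFM Büchi automaton [HPS+20], which gives $3\Rightarrow4$. Theorem 13 gives $4\Rightarrow1$. The last statement also uses Theorem 9. ∎

**Position of the class.** Example 1 gives a GFM automaton that is not GFB. For the other separation, take the Büchi automaton for $\{a,b\}^\omega$ that repeatedly guesses the next letter, with priority $2$ for correct guesses and $1$ otherwise. Random guessing shows that it is GFM, so it is GFB by Corollary 14. It is not history-deterministic, since an adversary can contradict every guess.

## 5 Automata with restarts

**Overview.** Lemma 12 shows that an automaton must be able to resume accepting after an interruption. We let it abandon its run and adopt a state of another run, at the price of a dominating odd priority. For this to be sound, the automaton has to remember the current residual.

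**Definition 15.** A *tracker* for $L$ is a finite, complete, deterministic transition system $\mathcal T$ over $\Sigma$, with an initial state, in which words leading to the same state have the same residual.

The states of the automaton $\mathcal A^{\mathcal T}$ are the pairs $(x,q)$ such that $L(q)\ne\emptyset$ and some word leads both to $x$ in $\mathcal T$ and to $q$ in $\mathcal A$. Its initial state is the pair of initial states. From a state $(x,q)$ to a state $(x\cdot a,q')$, it has the following transitions on $a$:

- an *ordinary* transition of priority $k$, for each transition $(q,a,k,q')$ of $\mathcal A$;
- a *restart*, whose priority is the least odd number above all priorities of $\mathcal A$.

### 5.1 Correctness (sufficient condition)

**Lemma 16.** *The automaton $\mathcal A^{\mathcal T}$ recognizes $L$. If $\mathcal A$ is GFM, then $\mathcal A^{\mathcal T}$ is GFB.*

*Proof.* Accepting runs of $\mathcal A$ lift to $\mathcal A^{\mathcal T}$. Conversely, an accepting run of $\mathcal A^{\mathcal T}$ has finitely many restarts. Write its word as $uw$, where no restart occurs after $u$, and let $(x,q)$ be its state after $u$. Then $w\in L(q)$. Some word $v$ leads to both $x$ and $q$, so $L(q)\subseteq v^{-1}L=u^{-1}L$. Thus $uw\in L$.

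Now let $\mathcal A$ be GFM and $\mathcal M\models\mathsf S(p)\wedge\mathsf{AS}(L)$. Annotate each state $s$ also with the state $x(s)$ that $\mathcal T$ has reached before reading $\ell(s)$. Call $s$ *live* if some play from $s$ satisfies $p_L$. If $s$ is live and not silent, the residual after reading $\ell(s)$ is nonempty, so a restart is available. The controller can therefore avoid $\bot$ as long as only live states are visited.

Let $C$ be a UGEC of $\mathcal M$ with kernel $D$. All its states are live. Let $C'$ consist of all product states $(s,(x(s),q))$ with $s\in C$, together with their successors whose transition does not lead to $\bot$. We claim that $C'$ is a UGEC of $\mathcal M\otimes\mathcal A^{\mathcal T}$.

*End-component.* The set $C'$ is a trap because $C$ is a trap and $\bot$ can be avoided. To reach $(s,(x(s),q))$ from anywhere in $C'$, follow a path of $C$ to $s$ that reads at least one further letter. On the last letter before $s$, restart into $(x(s),q)$. So $C'$ is strongly connected.

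*Condition 1.* The sets $C$ and $C'$ have the same $p$-priorities, and every strategy that stays in $C$ can be copied inside $C'$.

*Condition 2.* Let $\mathcal N$ be the Markov chain that follows a fixed path of $\mathcal M$ from the initial state to $D$ and then plays the uniform strategy of $D$. Its trace is almost surely in $L$. Since $\mathcal A$ is GFM, Lemma 2 gives a reachable EC of $\mathcal N\otimes\mathcal A$ that is even for $\kappa$. This EC is closed under the moves of $\mathcal N$, so it projects onto all of $D$. It is therefore also even for $p$.

If $(s,q)$ lies in this EC, then $L(q)\neq\emptyset$, and $q$ is reached by a word that leads $\mathcal T$ to $x(s)$. Adding the tracker component thus turns it into an EC inside $C'$ that uses ordinary transitions only. This is a kernel, which proves the claim.

By Theorem 4(a), $\mathcal M$ has a witness for $\mathsf S(p)\wedge\mathsf{AS}(\Diamond\mathcal U)$. It visits only live states until it reaches $\mathcal U$. Copying it, and avoiding $\bot$ until then, the controller ensures $p$ and almost surely reaches one of the sets $C'$. Theorem 4(a), applied in the product, completes the proof. ∎

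### 5.2 Size

**Lemma 17.** *If $\mathcal A$ is GFM, then every nonempty residual of $L$ equals $L(q)$ for some state $q$.*

*Proof.* Suppose that $u^{-1}L\neq\emptyset$ is a counterexample. For each state $q$ reachable on $u$, choose an ultimately periodic word $w_q\in u^{-1}L\setminus L(q)$. Consider the Markov chain that spells $u$ and then spells one of the words $w_q$, chosen at random. All its traces are in $L$. After $u$, the automaton is in $\bot$ or in some state $q$, and $w_q$ follows with positive probability. So $\kappa$ cannot hold almost surely. ∎

**Theorem 18.**

1. *Every GFM automaton with $n$ states has an equivalent GFB automaton with at most $n^2$ states and one additional priority. If $L$ is prefix-independent, then $n$ states suffice.*
2. *Every Büchi automaton with $m$ states has an equivalent GFB $\{1,2,3\}$-automaton with at most $4^m$ states.*

*Proof.* For item 1, apply Lemma 16 to the tracker whose states are the residuals. By Lemma 17, at most $n$ of them are nonempty. If $L$ is prefix-independent, there is only one.

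For item 2, take the slim GFM Büchi automaton of [HPS+20, Theorem 2]. Its states are pairs of sets $R'\subsetneq R$ of original states. By the definition of its transitions, $R$ is always contained in the set $P$ of states reachable on the word read so far. Use the subset construction as the tracker. The states of the resulting automaton are chains $R'\subsetneq R\subseteq P$, of which there are at most $4^m$. ∎

Since the deterministic hierarchy of priorities is strict, Theorems 13 and 18 show that $\{1,2,3\}$ is, up to an even shift, the smallest interval of priorities with which GFB automata recognize all $\omega$-regular languages. The quadratic cost cannot be avoided either.

**Theorem 19.** *For every $n\ge2$, there is a GFM Büchi automaton with $2n$ states over four letters such that every equivalent GFB automaton, with any number of priorities, has at least $n^2$ states.*

*Proof.* Let $\Sigma=\{a,b,c,r\}$ and $x=a^{n-1}b$. Let $L_n$ contain the words that end with $x^\omega$ and in which the total number of $r$'s before each $c$ is a multiple of $n$.

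A Büchi automaton for $L_n$ counts the $r$'s modulo $n$ and reads $c$ only at count $0$. On any $b$, it may jump to an accepting cycle of $n$ states that reads $x^\omega$.

This automaton is GFM. In a finite Markov chain, almost every play with trace in $L_n$ enters a bottom strongly connected component all of whose finite paths spell factors of $x^\omega$, by Lemma 2. It suffices to jump at the first $b$ inside such a component.

Let $\mathcal A$ be a GFB automaton for $L_n$. For $0\le i<n$, put $y_i=r^{n-i}cr^i$. Then $(r^i,\{x\},\{y_i\})$ is a test. Lemma 12, applied to a state of $D$ above $h$, gives a state $e_i$ of $\mathcal A$ with three properties:

- $e_i$ is reachable on a word of $r^i\{x,y_i\}^*$;
- $e_i$ has a closed walk $\gamma_i$ that reads a positive power of $x$ and whose largest priority is even;
- $e_i$ has a closed walk $\eta_i$ that reads a word of $\{x,y_i\}^*$ containing $y_i$.

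For $0\le t<n$, let $e_{i,t}$ be the state of $\gamma_i$ after $t$ letters. We show that these $n^2$ states are distinct.

Suppose that $e_{i,t}=e_{i,t'}$ with $t<t'$. Repeat $\gamma_i$ forever, doubling the segment between these two positions each time. This gives an accepting run on a word with infinitely many factors $a^n$, and no such word is in $L_n$.

Suppose that $e_{i,t}=e_{j,t'}$ with $i\neq j$. Reach this state on a word whose number of $r$'s is congruent to $j$ modulo $n$. Continue along $\gamma_i$ to $e_i$, follow $\eta_i$ once, and then repeat $\gamma_i$ forever. The run is accepting. But the number of $r$'s before the first $c$ of $\eta_i$ is congruent to $j-i\not\equiv0$, a contradiction. ∎

## 6 Recognizing GFB automata

**Overview.** Definition 5 quantifies over guarantees with arbitrarily many priorities. We show that Büchi guarantees already expose every failure, so that counterexamples can be described in the modal $\mu$-calculus. The matching lower bound comes from Lemma 12.

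### 6.1 Büchi guarantees

For a set of states $B$, let $p_B$ be $2$ on $B$ and $1$ elsewhere. Given a second priority function $p'$, call a trap $X$ *viable* if, from each of its states:

- **(V1)** the controller can force a visit to $B$ without leaving $X$;
- **(V2)** some path inside $X$ leads to an EC that is contained in $X$, meets $B$, and is even for $p'$.

**Lemma 20.** *The formula $\mathsf S(p_B)\wedge\mathsf{AS}(p')$ has a witness from a state if and only if that state lies in a viable trap.*

*Proof.* Let $X$ be the set of states that have a witness. A witness remains a witness after any consistent history, since that history has positive probability. So witnesses never leave $X$. It follows that $X$ is a trap and satisfies (V1). Lemma 2 gives (V2).

Conversely, let $X$ be viable. Each bottom strongly connected component of the graph induced by $X$ is an EC, and no move inside $X$ leaves it. By (V1) and (V2), it is a UGEC for $(p_B,p')$. Alternate between $|X|$ steps of uniform play inside $X$ and a forced visit to $B$. This witnesses $\mathsf S(p_B)\wedge\mathsf{AS}(\Diamond\mathcal U)$, and Theorem 4(a) applies. ∎

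**Lemma 21.** *If $\mathcal A$ is correct for $\mathsf S(p_B)\wedge\mathsf{AS}(L)$ on all instances with a guarantee of the form $p_B$, then it is GFB.*

*Proof.* Let $\mathcal M\models\mathsf S(p)\wedge\mathsf{AS}(L)$. Take a finite-memory witness $\lambda$ for $\mathsf S(p)\wedge\mathsf{AS}(\Diamond\mathcal U)$. For each UGEC $C$, fix a kernel $D$, and let $\sigma_C$ play the uniform strategy of $D$ inside $D$ and that of $C$ elsewhere. For each $s\in C$, fix a finite-memory witness $\tau_{C,s}$ for condition 1 of Definition 3. It exists by Theorem 4(b), applied inside $C$.

We build a finite instance $\mathcal M'$ that simulates $\mathcal M$ in three modes. Moves prescribed by the fixed strategies become stochastic moves.

- *Approach.* Follow $\lambda$ until a state of $\mathcal U$ is reached. Fix a UGEC $C$ containing it, and enter main mode.
- *Main.* Before each simulated state $s$, a new silent controller state offers a choice. The controller either simulates one step under $\sigma_C$ or enters fallback mode.
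- *Fallback.* Follow $\tau_{C,s}$ from $s$ until a step from a state of $C^{\max}$ has been simulated. Then return to main mode.

Let $B$ contain all approach states, all fallback states, and the main-mode copies of the states of largest $p$-priority in $D$. It does not contain the new choice states.

Every play of $\mathcal M'$ that visits $B$ infinitely often projects to a play satisfying $p$. There are four cases.

1. It stays in approach mode, so it is consistent with $\lambda$.
2. It ends in a single infinite fallback, so a suffix is consistent with some $\tau_{C,s}$.
3. It completes infinitely many fallbacks, so it remains in $C$ and visits $C^{\max}$ infinitely often.
4. It eventually stays in main mode, so it remains in $D$ and sees the largest priority of $D$ infinitely often.

Next, the whole state space of $\mathcal M'$ is viable for $p_L$, where choice states have priority $0$. Condition (V1) holds because the controller can enter fallback mode. For (V2), note that approach and fallback phases end almost surely, so main mode is reachable from every state. From there one reaches the main-mode copy of $D$. Together with its choice states, this copy is an EC that meets $B$ and is even for $p_L$.

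By Lemma 20, $\mathcal M'\models\mathsf S(p_B)\wedge\mathsf{AS}(L)$. By assumption, $\mathcal M'\otimes\mathcal A$ has a witness for $\mathsf S(p_B)\wedge\mathsf{AS}(\kappa)$. Keeping the modes and memories as private data turns it into a witness for $\mathsf S(p)\wedge\mathsf{AS}(\kappa)$ in $\mathcal M\otimes\mathcal A$. ∎

### 6.2 Lower bound

**Lemma 22.** *Deciding whether a GFM $\{1,2,3\}$-automaton is GFB is EXPTIME-hard.*

*Proof.* We reduce from rejection by alternating Turing machines with polynomial space, which is EXPTIME-complete [CKS81]. We may assume that all computations halt and that each nonhalting configuration has two successors.

*Encoding.* Encode a computation path as a list of configurations over an alphabet $\Gamma$. Each universal configuration is followed by a letter $0$ or $1$ that names the chosen successor. Existential choices use two other letters, and $0,1$ occur nowhere else. Let $V\subseteq\Gamma^+$ be the finite set of encodings of paths from the initial configuration to an accepting one. The set $\Gamma^+\setminus V$ has a nondeterministic finite automaton of polynomial size, which guesses a format error or an incorrectly updated tape cell.

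A function $f:\Gamma^*\to\{0,1\}$ *dodges* $V$ if every word of $V$ has a prefix $zi$ with $i\in\{0,1\}$ and $i\ne f(z)$. Viewing $f$ as a strategy of the universal player, we see that such a function exists if and only if the machine rejects.

*The automaton.* Let $\Sigma=\Gamma\cup\{a\}$ for a new letter $a$, and let $E=a(\Gamma^+\setminus V)a$. The automaton $\mathcal A$ has two parts.

The *scanning part* contains $q_0$, from which it may start to simulate a finite automaton for $E$. On every letter, every state of this part may return to $q_0$. All these transitions have priority $1$. In addition, a transition that completes a simulated word of $E$ may return to $q_0$ with priority $2$.

The *waiting part* has states $w,d_0,d_1,\mathit{ok}$. Its transitions, including the one that enters it, are as follows.

| Source | Letter | Target | Priority |
|---|---|---|---|
| $q_0$ | $a$ | $w$ | 1 |
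| $w$ | $a$ | $w$ | 2 |
| $w$, $d_0$ or $d_1$ | any in $\Gamma$ | $d_0$ or $d_1$ | 3 |
| $d_i$ | $1-i$ | $\mathit{ok}$ | 3 |
| $\mathit{ok}$ | any in $\Gamma$ | $\mathit{ok}$ | 3 |
| $\mathit{ok}$ | $a$ | $w$ | 3 |

Thus $L$ consists of the words that end with $a^\omega$ or have infinitely many disjoint factors in $E$.

*The automaton is GFM.* In a finite Markov chain, stay in $q_0$ until a bottom strongly connected component is reached. If some path of this component spells a word of $E$, choose uniformly among the transitions of the scanning part. Priority $2$ then remains reachable from everywhere, so it recurs almost surely. If the only letter of the component is $a$, move to $w$. In the remaining case, the trace is almost surely outside $L$.

*If the machine rejects, then $\mathcal A$ is GFB.* Let $f$ dodge $V$, and let $\mathcal M\models\mathsf S(p)\wedge\mathsf{AS}(L)$. The controller can keep the automaton in $q_0$ while playing a witness for $\mathsf S(p)\wedge\mathsf{AS}(\Diamond\mathcal U)$. It therefore suffices to find a witness in the product from each $(s,q_0)$, where $s$ lies in a UGEC $C$.

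Suppose that some path of $C$ spells a word of $E$. Consider the product states reachable from $C\times\{q_0\}$ without leaving $C$ or the scanning part. They form an EC, since the automaton can return to $q_0$ on every letter. This EC inherits condition 1 of Definition 3, and it is even for both $p$ and $\kappa$. So it is a UGEC, and we are done.

Suppose instead that no path of $C$ spells a word of $E$. Take the kernel $D$ and the strategy of Theorem 4(c). A play whose recurring states are $D$ has its trace in $L$, so the only letter of $D$ is $a$. Follow this strategy and move to $w$ at the first $a$.

In each later block of letters from $\Gamma$, move to $d_{f(z)}$ after each nonempty prefix $z$, until a transition to $\mathit{ok}$ is possible. Then take that transition. Every block between two $a$'s belongs to $V$ and is dodged, so the closing $a$ returns the automaton to $w$. Almost surely, the play ends in $D$, and the run ends with the accepting loop at $w$.

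*If $\mathcal A$ is GFB, then the machine rejects.* This is clear if $V=\emptyset$. Otherwise, $(a,\{a\},Va)$ is a test. Let $D\subseteq C$ be given by Lemma 12.

The EC $D$ reads only $a$'s and is even for $\kappa$, so it uses the loop at $w$. As $C$ is strongly connected, it uses only the waiting part. Each visit to $h$ follows an $a$, so in $C$ the automaton is in $w$ whenever the instance is in $h$.

Take an escape move of $C$, and fix a successor in $C$ for each controller state above the tree of $Va$. Since $C$ is closed under stochastic moves, we obtain runs from $w$ to $w$ on all words $va$ with $v\in V$. The state after a prefix $z$ depends only on $z$. Put $f(z)=i$ if this state is $d_i$, and define $f$ arbitrarily elsewhere. Each of these runs enters $\mathit{ok}$, so $f$ dodges $V$. ∎

### 6.3 Algorithm

We use two standard results.

- An automaton $\mathcal A$ has an equivalent deterministic parity automaton $\mathcal D$ with polynomially many priorities, whose states have polynomial-length descriptions and whose transitions are computable in polynomial time. One converts $\mathcal A$ to Büchi acceptance and applies [Pit07].
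- Modal $\mu$-calculus formulas translate into alternating parity automata of linear size over Kripke structures. These automata have Boolean operations of linear cost. Their nonemptiness problem is in EXPTIME, and a nonempty one accepts a finite structure [EJ99, Wil01].

**Theorem 23.** *Deciding whether a parity automaton is GFB is EXPTIME-complete. Hardness holds for GFM automata with priorities in $\{1,2,3\}$.*

*Proof.* Hardness is Lemma 22. For membership, Lemma 21 lets us search for an annotated instance with a guarantee $p_B$ such that
$$
\mathcal M\models\mathsf S(p_B)\wedge\mathsf{AS}(p_L)
\quad\text{and}\quad
\mathcal M\otimes\mathcal A\not\models\mathsf S(p_B)\wedge\mathsf{AS}(\kappa).
$$
By Lemma 20, neither condition depends on the numerical probabilities. So we view instances as Kripke structures.

Let $\mathit{own}$ mark the controller states. Let $\mathit{pr}_k$ and $\mathit{pr}_{\le k}$ mark the states whose second priority is equal to $k$ and at most $k$, respectively. Define
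$$
\begin{aligned}
\mathrm{Pre}(Z)&=(\mathit{own}\wedge\mathsf{EX}\,Z)\vee(\neg\mathit{own}\wedge\mathsf{AX}\,Z),\\
\mathrm{Reach}_Y(\psi)&=\mu Z.\;Y\wedge(\psi\vee\mathsf{EX}\,Z),\\
K_k(X)&=\nu Y.\;X\wedge\mathit{pr}_{\le k}\wedge\mathrm{Pre}(Y)\wedge\mathrm{Reach}_Y(B)\wedge\mathrm{Reach}_Y(\mathit{pr}_k),\\
\Phi&=\nu X.\;\mathrm{Pre}(X)\wedge\bigl(\mu Z.\;X\wedge(B\vee\mathrm{Pre}(Z))\bigr)\wedge\mathrm{Reach}_X\Bigl(\bigvee_{k}K_k(X)\Bigr),
\end{aligned}
$$
where $k$ ranges over the even priorities in use.

Every EC inside $X$ that meets $B$ and has largest priority $k$ is contained in $K_k(X)$. Conversely, every bottom strongly connected component of the trap $K_k(X)$ is such an EC. So the last conjunct of $\Phi$ expresses (V2). The other two say that $X$ is a trap satisfying (V1). Hence $\Phi$ defines the union of the viable traps.

We intersect three alternating automata of polynomial size.

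1. The first checks that the structure is an annotated instance. Every reachable state must have a successor and exactly one label, and no infinite path may be eventually silent. Additional propositions encode the state of $\mathcal D$ and the gate values of a polynomial-size circuit that computes its next state and $p_L$. The automaton checks the initial encoding and all gate values. It also checks that every successor carries the computed next state.

2. The second checks $\Phi$ for the priorities $p_L$.

3. The third checks $\neg\Phi$ in $\mathcal M\otimes\mathcal A$, for the priorities $\kappa$, while reading $\mathcal M$. It runs the automaton for $\neg\Phi$ and stores the current state or transition of $\mathcal A$ in its own state. At a product state $(s,q)$, the operators $\mathsf{EX}$ and $\mathsf{AX}$ become a disjunction and a conjunction over the transitions of $q$ on $\ell(s)$. At $(s,t)$, they are the corresponding moves in $\mathcal M$.

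Every counterexample gives an accepted structure. Conversely, if the intersection is nonempty, it accepts a finite structure. The reachable part of that structure, with uniform distributions, is a counterexample by Lemma 20. So $\mathcal A$ is GFB exactly when the intersection is empty, which can be decided in exponential time. ∎

## 7 Conclusion

In finite MDPs, a sure parity guarantee changes which automata can represent a probabilistic objective. GFM automata still give the right value, but they can miss that the value is attained. Restarts correct this at optimal quadratic cost, so the probabilistic objective never has to be determinized.

We have treated one probabilistic objective, with the guarantee given as a parity condition on the states. It remains to determine which automata are correct for several simultaneous thresholds, or for the Boolean combinations of [BGR20]. We also do not know whether the base $4$ in Theorem 18 is optimal.
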